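# Oscillation in $p=1$: a nonlinear counterpart of the eigenvalue cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin showed that a planar linear system with the weak infinitesimal contraction (WIC) property in a weighted $1$-norm has its eigenvalues in a cone, which limits how long it can oscillate. We prove a counterpart for nonlinear systems in every dimension. If an autonomous Lipschitz vector field on all of $\mathbb R^n$ is WIC in a weighted $1$-norm, then a trajectory starting at distance $R$ from an equilibrium has speed at most $Cn\log(n+1)R/t$ at time $t$, both measured in that norm. The constant $C$ is absolute. The logarithm can be removed for linear fields, for cooperative fields, and for networks with coordinatewise activations certified by the product of their layer norms. A linear ring shows that the factor $n$ is necessary. Consequently, sustaining $M$ oscillations at a fixed relative amplitude takes $\Omega(M/\log M)$ states, whereas two suffice in the $2$-norm. The proof also gives an $O(n\log(n+1)/k)$ residual for averaged iteration, with a fixed step, of $1$-norm nonexpansive maps of $\mathbb R^n$ that have a fixed point.

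## I. Introduction

A neural ODE $\dot x=f(x;\theta)$ can be made contracting by construction. Kuang and Lin [1] do this in the $1$- and $\infty$-norms by writing $f$ as a scalar decay plus a Lipschitz network. The guarantee also restricts the motions that the model can reproduce. We determine how much it restricts oscillation in the $1$-norm, up to a logarithmic factor in general and up to a constant for the architecture of [1].

**The eigenvalue cone.** A diagonalizable $2\times2$ matrix is WIC in a weighted $1$-norm exactly when its eigenvalues satisfy $|\operatorname{Im}\lambda|\le-\operatorname{Re}\lambda$ [1, Thm. 3]. Kuang and Lin ask what happens in higher dimensions. For linear systems, the invariant-polygon argument of Dmitriev and Dynkin [2] gives the necessary condition $|\operatorname{Im}\lambda|\le-\cot(\pi/2n)\operatorname{Re}\lambda$. This leaves open whether a nonlinear system with few states can oscillate much longer than a linear one.

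**From eigenvalues to trajectories.** A decaying mode $e^{\lambda t}$ satisfies
$$\sup_{t>0}\,t\,|\lambda e^{\lambda t}|=\frac{|\lambda|}{e\,|\operatorname{Re}\lambda|}.$$
For single modes, an eigenvalue cone therefore amounts to an inequality
$$t\,\|\dot x(t)\|\le \kappa\,\|x(0)-x^*\|,\tag{1}$$
where $x^*$ is an equilibrium. This inequality also makes sense for nonlinear systems. In the $2$-norm, convex gradient flows satisfy it [3], while a planar rotation violates it for every $\kappa$. We ask for the best $\kappa$ over all $1$-norm WIC fields on $\mathbb R^n$.

**Convergence rates.** Bounded trajectories of analytic WIC fields in the $1$-norm converge to equilibria [4], [5]. Bounded orbits of $1$-norm nonexpansive maps converge to periodic orbits [6], [7]. These results give no rate. The best published rate that we know for the whole class comes from the bound of Baillon and Bruck [8], extended by Cominetti, Soto and Vaisman [9]. It gives speed $O(R\sqrt{\gamma/t})$, where $\gamma$ is the decay coefficient of the field, and its exponent is optimal in infinite-dimensional $\ell_1$ [9, §2.4]. It yields no finite $\kappa$.

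**Contributions.** All vector fields below are autonomous and Lipschitz on the whole of $\mathbb R^n$.

1. **Nonlinear cone (Theorem 5).** Every $1$-norm WIC field with an equilibrium satisfies (1) with $\kappa=O(n\log(n+1))$, whatever its Lipschitz constant. The dependence on $n$ is nearly linear, although the unit ball has $2^n$ facets. Theorem 4 is the discrete-time version.
2. **Exact order (Corollary 1, Proposition 2).** For linear fields, cooperative fields, and the certified networks of Section IV, the best $\kappa$ is $\Theta(n)$.
3. **State lower bound (Corollary 2).** Sustaining $M$ oscillations at a fixed fraction of the initial distance to equilibrium requires $\Omega(M/\log M)$ states. Certified networks require $\Omega(M)$ states at any width and depth, and $O(M)$ states suffice.

*Notation.* We write $\|\cdot\|$ for the $1$-norm, $a_+=\max(a,0)$, and $\log$ for the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a function of integer variables, $\Delta_s$ and $\nabla_s$ are the forward and backward differences in $s$. The operators $\Delta_d$ and $\nabla_d$ are the differences along the diagonal, where all variables move together. Summation by parts reads $\sum(\nabla G)H=-\sum G\,\Delta H$ for finitely supported $H$.

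## II. Background

**Definition 1.** A Lipschitz field $f:\mathbb R^n\to\mathbb R^n$ is *WIC* if $\mu_1(Df(x))\le0$ for almost every $x$, where $\mu_1(A)=\max_j\big(a_{jj}+\sum_{i\ne j}|a_{ij}|\big)$. A map is *nonexpansive* if it is $1$-Lipschitz in the $1$-norm.

**Theorem 1** (Structure theorem [1, Thm. 2]). *A Lipschitz field $f$ is WIC if and only if $f=\gamma(T-\mathrm{id})$ for some $\gamma>0$ and some nonexpansive $T:\mathbb R^n\to\mathbb R^n$.*

The Euler scheme for $f$ with step $\alpha/\gamma$, where $0<\alpha<1$, is the *averaged iteration*
$$x_{k+1}=Sx_k,\qquad S=(1-\alpha)\,\mathrm{id}+\alpha T.\tag{2}$$
The map $S$ is nonexpansive. Hence the distance from $x_k$ to any fixed point is nonincreasing, and so are the step lengths
$$v_k=\|x_{k+1}-x_k\|=\alpha\|Tx_k-x_k\|.$$
If $t$ is fixed and $\alpha=\gamma t/k$, then $x_k\to x(t)$ as $k\to\infty$.

**Theorem 2** ([8]; [9, Thm. 1]). *If $T$ is a nonexpansive self-map of a convex set $X$ containing $x_0$, then*
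$$\|Tx_k-x_k\|\le \frac{\operatorname{diam}X}{\sqrt{\pi k\alpha(1-\alpha)}}.$$

We will also use a stronger form of nonexpansiveness.

**Definition 2.** For a nonempty finite set $X\subset\mathbb R^n$, let
$$\operatorname{box}(X)=\sum_{i=1}^n\Big(\max_{x\in X}x_i-\min_{x\in X}x_i\Big).$$
A map $T$ is *box-nonexpansive* if $\operatorname{box}(T(X))\le\operatorname{box}(X)$ for every such $X$.

Taking two-point sets shows that such a map is nonexpansive. If $T$ is box-nonexpansive, so is $S$, because "maximum minus minimum" is a seminorm on functions on $X$.

## III. Limiting Oscillation

Fix a nonexpansive $T:\mathbb R^n\to\mathbb R^n$ and an orbit of (2). Until Theorem 5, time is discrete.

A *wall* is a pair $w=(i,\theta)$ consisting of a coordinate and a real level. Walls carry Lebesgue measure in $\theta$, summed over $i$. Put $z_w(k)=1$ if $(x_k)_i>\theta$, and $z_w(k)=0$ otherwise. The standard cut decomposition of the $1$-norm [10] is
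$$\|x_s-x_t\|=\int|z_w(s)-z_w(t)|\,dw.\tag{3}$$
The wall $w$ is *crossed at time $k$* if $z_w(k)\ne z_w(k-1)$. The walls crossed at time $k$ have measure $v_{k-1}$.

**Definition 3.** An *excursion* is a triple $(w,s,t)$ in which $s<t$ are consecutive crossing times of $w$. Its *length* is $t-s$. The *mass* of a set of excursions, or of crossings $(w,s)$, is obtained by integrating over $w$ and summing over the times.

Our aim is to bound the mass of the short excursions. Averaging gives a first estimate.

**Lemma 1.** *For each integer $L\ge1$, the excursions of length at most $L$ have mass at most $L(L+1)v_0/(4(1-\alpha))$.*

*Proof.* Fix $1\le s<t$, and put $u=x_{t-1}-x_{s-1}$ and $u'=x_t-x_s$. Then $u'=(1-\alpha)u+\alpha\tilde u$ with $\|\tilde u\|\le\|u\|$. Let $o_i$ be the measure of the walls $w$ in coordinate $i$ for which $(w,s,t)$ is an excursion.

If $o_i>0$, then $u_i$ and $u_i'$ have opposite signs and $|u_i|\ge o_i$. In that case $\alpha|\tilde u_i|=|u_i'|+(1-\alpha)|u_i|$. Using the triangle inequality when $o_i=0$, we get, for every $i$,
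$$\alpha|\tilde u_i|\ge|u_i'|-(1-\alpha)|u_i|+2(1-\alpha)o_i.$$
Summing over $i$ gives $2(1-\alpha)\sum_io_i\le\|u\|-\|u'\|$. For fixed $m=t-s$, the right side telescopes in $s$ to at most $\|x_m-x_0\|\le mv_0$. Now sum over $m\le L$. ∎

We need a bound that is linear in $L$, and for this we use the dimension. Call a family of pairs $(s,t)$ *laminar* if the intervals $[s,t)$ are pairwise nested or disjoint. The excursions in coordinate $i$ with $z_w(s)=1$ are maximal runs in the nested sets $\{k:(x_k)_i>\theta\}$, so they form a laminar family. The same holds for those with $z_w(s)=0$. Thus $2n$ laminar families contain all excursions.

The next lemma builds a function that increases along the diagonal at the members of such families. It adapts the width functions of Alberti, Csörnyei and Preiss [11].

**Lemma 2** (Test function). *There is an absolute constant $C_0\ge32$ with the following property. Let $L\ge C_0n$ and $K$ be integers. Let $\mathcal E$ be a union of $2n$ laminar families of integer pairs satisfying $L/8\le t-s\le L$ and $4L\le s<t\le K-4L$. Then there is $\Psi:\mathbb Z^2\to\mathbb R$ such that, with $\Theta=\Delta_d\Psi$:*

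1. *$\Psi(s,t)=0$ unless $L/16\le t-s\le2L$ and $L\le s<t\le K-L$;*
2. *$\Theta\ge\mathbf 1_{\mathcal E}-\frac18$;*
3. *$|\Theta|,\ |\Delta_t\Psi|\le C_0$, and $|\Delta_s\Delta_t\Psi|,\ |\Delta_t\Theta|\le C_0n/L$.*

*Proof.* Use the real coordinates $\tau=(s+t)/2$ and $\eta=(t-s)/2$. A diagonal step increases $\tau$ by $1$ and fixes $\eta$. Put $\delta=\varepsilon L/n$, where the absolute constant $\varepsilon\in(0,1]$ is chosen below. We will take $C_0\ge4/\varepsilon$, so that $4\le\delta\le L$.

Call a multiple $q$ of $L/8$ an *anchor* if it lies in $[s,t)$ for some $(s,t)\in\mathcal E$. Every member of $\mathcal E$ contains an anchor.

Fix an anchor $q$. The members of one laminar family that contain $q$ are nested, so any two of them satisfy $|\tau-\tau'|\le|\eta-\eta'|$. They therefore lie on the graph $\tau=g(\eta)$ of a $1$-Lipschitz function on $\mathbb R$. Sort the $2n$ resulting functions pointwise to get $g_1\le\dots\le g_{2n}$. Sorting preserves the Lipschitz bound and the union of the graphs. Set $g_{2n+1}=+\infty$ and
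$$\omega_q(\tau,\eta)=\min_{0\le j\le2n}\big\{2\delta j+(\tau+\delta-g_{j+1}(\eta))_+\big\}.$$
This function is $1$-Lipschitz in each variable, is nondecreasing in $\tau$, and takes values in $[0,4\varepsilon L]$.

Suppose $|\tau-g_l(\eta)|<\delta$. The term $j=l-1$ is less than $2\delta l$, so no term with $j\ge l$ attains the minimum. Every term with $j<l$ has slope $1$ in $\tau$. Hence $\partial_\tau\omega_q=1$ on this strip.

Convolve $\omega_q$ with a fixed smooth probability density, rescaled to be supported in $[-\delta/4,\delta/4]^2$. The result $\tilde\omega_q$ keeps the Lipschitz bounds, the monotonicity and the range. Its second derivatives are bounded by $C/\delta$, and $\partial_\tau\tilde\omega_q=1$ whenever $|\tau-g_l(\eta)|<\delta/2$.

Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$. Let $\chi$ equal $1$ on $[1/8,1]$ and vanish outside $[1/16,2]$. Let $\zeta$ equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. Define
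$$\Psi=\chi\Big(\frac{2\eta}L\Big)\sum_{\text{anchors }q}\zeta\Big(\frac{\tau-q}{L}\Big)\tilde\omega_q(\tau,\eta).$$
Property 1 follows from the supports. At most $33$ summands are nonzero at any point. Thus the first derivatives of $\Psi$ are bounded by $C$ and the second derivatives by $C/\delta$, with $C$ independent of $\varepsilon$.

In $\partial_\tau\Psi$, the terms containing $\zeta'$ total at most $C\varepsilon$ in absolute value. Choose $\varepsilon$ to make this at most $1/8$. The remaining terms are nonnegative. On the unit diagonal step starting at a member of $\mathcal E$, the term belonging to any of its anchors equals $1$. Integrating along diagonal steps proves property 2. Integrating the derivative bounds proves property 3 for large enough $C_0$. ∎

To apply the test function, we need a quantity whose mixed difference counts excursions and whose variation along the diagonal is small. For box-nonexpansive maps, $\operatorname{box}\{x_s,\dots,x_t\}$ will do. For general maps we construct a substitute.

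Fix $\rho>0$. For times $0\le b\le s\le t$ and a wall $w$, write $y(u)=|z_w(u)-z_w(b)|$ and set
$$a_w(b,s,t)=y(s)\,y(t)\,\big(1-\rho\,\#\{u\in[s,t]:y(u)=0\}\big)_+,\qquad A=\int a_w\,dw.$$
Thus $A$ measures the walls that separate $x_b$ from $x_s$, from $x_t$, and from most of the points between them. We express it through one auxiliary point, as is done for truncated potentials in graph-cut optimization [12].

**Lemma 3** (Medians). *For $0\le b\le s\le t$,*
$$\sum_{j\ge0}\big|\Delta_dA(b+j,s+j,t+j)\big|\le\big(2+\rho(t-s+1)\big)(t-b)\,v_0.\tag{4}$$
*For $b<s<t$, the function $\nu_w=-\nabla_s\nabla_ta_w$ satisfies*
$$\nu_w(b,s,t)=\big(y(s)-y(s-1)\big)\big(y(t-1)-y(t)\big)\big(1-\rho\,\#\{u\in[s,t):y(u)=0\}\big)_+.\tag{5}$$

*Proof.* Give each time $u\in[s,t]$ the weight $\rho$, with an additional weight $1$ at $s$ and an additional weight $1$ at $t$. Call the weights $c_u$ and their sum $D=2+\rho(t-s+1)$. Define
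$$H=\sum_uc_u\|x_b-x_u\|,\qquad F=\min_{\xi\in\mathbb R^n}\Big\{(D-2)\|\xi-x_b\|+\sum_uc_u\|\xi-x_u\|\Big\}.$$
Taking $\xi=x_b$ shows that $0\le F\le H\le D(t-b)v_0$. Neither quantity increases when $b,s,t$ all advance by one. For $F$, this follows by replacing a minimizer $\xi$ with $S\xi$.

By the cut decomposition, each wall contributes to the objective the weight on the side opposite $\xi$. A coordinatewise weighted median lies on a heavier side of almost every wall, so it minimizes these contributions simultaneously. With $P=\sum_uc_uy(u)$, a wall therefore contributes $P$ to $H$ and
$$\min(P,\,2D-2-P)=P-2\big(1-(D-P)\big)_+$$
to $F$. Now
$$D-P=(1-y(s))+(1-y(t))+\rho\,\#\{u\in[s,t]:y(u)=0\},$$
so $(1-(D-P))_+=a_w$. Hence $2A=H-F$. The total variation of $A$ along the diagonal is at most $(H+F)/2$, which proves (4).

For (5), let $s'\in\{s-1,s\}$ and $t'\in\{t-1,t\}$. Then $a_w(b,s',t')$ equals $y(s')y(t')$ times the last factor of (5). Indeed, when $y(s')y(t')=1$, any added endpoint leaves the count unchanged. Taking the mixed difference gives (5). ∎

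We can now prove the central estimate. Put
$$Q=\begin{cases}\dfrac n{1-\alpha}&\text{if $T$ is box-nonexpansive},\\[2mm] n\log(n+1)+\dfrac n{1-\alpha}&\text{otherwise}.\end{cases}$$

**Theorem 3** (Excursion bound). *Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive and $0<\alpha<1$. For every orbit of (2) and every $\ell>0$, the excursions of length at most $\ell$ have mass at most $C_1Q\ell v_0$, where $C_1$ is absolute.*

*Proof.* If $v_0=0$ there are no excursions. Otherwise rescale space so that $v_0=1$. Fix a horizon $K$, and let $N(\ell)$ be the mass of the excursions with length at most $\ell$ and $t\le K$. Since $N$ is bounded, the ratio $N(\ell)/\ell$ attains its maximum $\Lambda$ over positive integers at some $L$. Then
$$N(L)=\Lambda L,\qquad N(\ell)\le\Lambda\ell\quad\text{for all real }\ell>0.\tag{6}$$
It suffices to prove $\Lambda\le CQ$ and let $K\to\infty$. If $L<C_0n$, this follows from Lemma 1. Assume $L\ge C_0n$, and put $h=\lfloor L/8\rfloor\ge L/16$.

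*Step 1: good excursions.* Call $(w,s,t)$ *good* if
$$L/8\le t-s\le L,\qquad 4L\le s<t\le K-4L,\qquad z_w\text{ is constant on }[s-h,s-1].$$
Among the excursions counted by $N(L)$, the first condition removes mass at most $N(L/8)$. The second removes at most $8L$, since the walls crossed at any one time have measure at most $1$. A remaining excursion that fails the third condition immediately follows one of length less than $h$. That condition therefore removes at most $N(L/8)$. By (6), the good excursions have mass at least $\frac34\Lambda L-8L$.

Apply Lemma 2 to the set $\mathcal E$ of pairs $(s,t)$ that occur in good excursions. Let $p(w,s,t)\in[0,1]$ be any weights equal to $1$ on the good excursions. Properties 1 and 2 give
$$\int\sum_{(s,t):\ (w,s,t)\text{ an excursion}}\Theta(s,t)\,p(w,s,t)\,dw\ \ge\ \tfrac34\Lambda L-8L-\tfrac18N(2L)\ \ge\ \tfrac12\Lambda L-8L.\tag{7}$$
In the sums below, property 1 ensures that every nonzero term involves only nonnegative, correctly ordered times.

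*Step 2: box-nonexpansive maps.* Let $B(s,t)=\operatorname{box}\{x_s,\dots,x_t\}$. This is the measure of the walls for which $z_w$ is not constant on $[s,t]$. Consequently $\nabla_s\nabla_tB(s,t)$ is the measure of the walls for which $(w,s,t)$ is an excursion.

If $T$ is box-nonexpansive, then $B$ is nonincreasing along each diagonal, with total variation at most $t-s$. The support of $\Delta_s\Delta_t\Psi$ meets at most $3L$ diagonals, each with $t-s\le3L$. Using (7) with $p=1$ and summing by parts,
$$\tfrac12\Lambda L-8L\le\sum\Theta\,\nabla_s\nabla_tB=-\sum(\Delta_s\Delta_t\Psi)\,\nabla_dB\le\frac{C_0n}L\cdot3L\cdot3L.$$
Thus $\Lambda\le Cn$ in this case. The remaining steps treat general $T$.

*Step 3: an upper bound from medians.* Put $r=576\,C_0\log(n+1)$ and $\rho=r/L$. Let $\beta(j)=1/h$ for $1\le j\le h$ and $\beta(j)=0$ otherwise. Define
$$I=\int\sum_{b,s,t}\beta(s-b)\,\Theta(s,t)\,\nu_w(b,s,t)\,dw.$$
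For $\Phi(b,s,t)=\beta(s-b)\Psi(s,t)$ we have $\Delta_d\Phi=\beta(s-b)\Theta(s,t)$. Summation by parts gives
$$I=-\sum(\Delta_d\Phi)\,\nabla_s\nabla_tA=\sum(\Delta_s\Delta_t\Phi)\,\nabla_dA.$$
With $j=s-b$, the product rule and property 3 give
$$|\Delta_s\Delta_t\Phi|\le\beta(j+1)\frac{C_0n}L+C_0\,|\beta(j+1)-\beta(j)|.$$
The right side sums over $j$ to at most $C_0n/L+2C_0/h\le33C_0n/L$. At most $3L$ values of $t-s$ occur. On each diagonal that occurs, $t-b\le3L$ and $t-s+1\le3L$, so (4) bounds the variation of $A$ by $15rL$. Therefore
$$I\le CnrL.\tag{8}$$

*Step 4: a lower bound from excursions.* By (5), $\nu_w(b,s,t)$ vanishes unless $w$ is crossed at both $s$ and $t$. If these crossings are consecutive, then $\nu_w\in[0,1]$. If they form a good excursion and $1\le s-b\le h$, then $\nu_w=1$. By (7), consecutive crossings contribute at least $\frac12\Lambda L-8L$ to $I$.

For the other pairs, fix a crossing $(w,s)$ and a time $b\in[s-h,s-1]$. Let $t_1<t_2<\cdots$ be the crossing times of $w$ in $(s,K]$. We must bound
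$$Y=\sum_{j\ge2}\Theta(s,t_j)\,\nu_w(b,s,t_j).$$
Call $(w,s)$ *$j$-thin* if $t_j$ exists and one of the values $0,1$ is taken by $z_w$ fewer than $L/r$ times on $[s,t_j)$. A $j$-thin crossing is also $j'$-thin for $1\le j'<j$. If $(w,s)$ is not $j$-thin, the last factor of (5) vanishes at $t_j$. Hence
$$|Y|\le C_0\,\#\{j\ge2:(w,s)\text{ is $j$-thin}\}.$$

A second bound uses cancellation. Since $|\nabla_sa_w|\le1$,
$$\Big|\sum_{j\ge1}\Theta(s,t_j)\,\nu_w(b,s,t_j)\Big|=\Big|\sum_t(\Delta_t\Theta)\,\nabla_sa_w\Big|\le3L\cdot\frac{C_0n}L.$$
Removing the term $j=1$ gives $|Y|\le4C_0n$. The two bounds together imply
$$|Y|\le4C_0\,\#\{2\le j\le n+1:(w,s)\text{ is $j$-thin}\}.\tag{9}$$

Suppose $(w,s)$ is $j$-thin with $j\ge2$. The $j$ excursions between $s$ and $t_j$ alternate sides, so at least $\lfloor j/2\rfloor\ge j/3$ of them lie on the rarely visited side. Their total length is less than $L/r$. At least $j/6$ of them therefore have length at most $6L/(rj)$.

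Any given excursion is among the first $j$ following at most $j$ crossings of its wall. By double counting and (6), the $j$-thin crossings have mass at most
$$6N\Big(\frac{6L}{rj}\Big)\le\frac{36\Lambda L}{rj}.$$
By (9), the nonconsecutive pairs contribute to $I$, in absolute value, at most
$$4C_0\sum_{j=2}^{n+1}\frac{36\Lambda L}{rj}\le\frac{144\,C_0\log(n+1)}{r}\,\Lambda L=\tfrac14\Lambda L.$$
Thus $I\ge\frac14\Lambda L-8L$. Comparing with (8) gives $\Lambda\le Cn\log(n+1)$. ∎

### A. From excursions to speed

A bounded orbit can keep moving only by crossing the same walls repeatedly. Theorem 3 therefore forces it to slow down.

**Theorem 4** (Averaged iteration). *Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $x^*$, let $0<\alpha<1$, and put $R=\|x_0-x^*\|$. The iterates (2) satisfy*
$$\|Tx_k-x_k\|\le\frac{CQR}{\alpha k}\qquad(k\ge1).$$

*Proof.* Put $q=\lceil8C_1Q\rceil$, and split the first $q\ell$ steps into $q$ blocks of $\ell$ steps. By (3), a wall crossed $m$ times in a block contributes $m$ to the path length of that block and $m\bmod2$ to the distance between its endpoints. It also has $(m-1)_+$ excursions of length less than $\ell$ in the block.

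We have $m\le(m\bmod2)+2(m-1)_+$, and the endpoints of each block are at most $2R$ apart. Theorem 3 gives
$$q\ell\,v_{q\ell}\le\sum_{k<q\ell}v_k\le2Rq+2C_1Q\ell v_0.$$
Hence $v_{q\ell}\le2R/\ell+v_0/4$. Applying this to the orbit that starts at $x_{q\ell}$ yields
$$v_{2q\ell}\le 2R/\ell+v_{q\ell}/4.$$
Since $v_q\le2R$, induction gives $v_{q\ell}\le8R/\ell$ whenever $\ell$ is a power of two. Monotonicity of $v_k$, together with $v_k\le2R$ for $k<q$, now gives $kv_k\le16qR$ for all $k$. Divide by $\alpha k$. ∎

**Theorem 5** (Nonlinear cone). *Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz and WIC in the $1$-norm, with $f(x^*)=0$. Every solution of $\dot x=f(x)$ satisfies*
$$\|\dot x(t)\|\le\frac{Cn\log(n+1)}{t}\,\|x(0)-x^*\|\qquad(t>0).$$
*If $f=\gamma(T-\mathrm{id})$ with $\gamma>0$ and $T$ box-nonexpansive, the factor $\log(n+1)$ can be omitted.*

*Proof.* Write $f=\gamma(T-\mathrm{id})$ by Theorem 1. For $k>2\gamma t$, run (2) from $x(0)$ with $\alpha=\gamma t/k<\frac12$. Theorem 4 gives
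$$\|f(x_k)\|=\gamma\|Tx_k-x_k\|\le CQ\,\|x(0)-x^*\|/t.$$
Here $Q\le n\log(n+1)+2n$, and $Q\le2n$ in the box-nonexpansive case. Let $k\to\infty$. ∎

### B. Weighted norms

Let $W$ be a constant invertible matrix. A field $f$ is WIC in the norm $\|Wx\|$ exactly when $y\mapsto Wf(W^{-1}y)$ is WIC in the $1$-norm. Theorem 5 and its corollaries therefore hold with speeds and distances measured in the weighted norm. The constants do not depend on $W$.

## IV. Removing the Logarithm: Networks and Cooperative Systems

The networks in [1] are compositions of affine layers and coordinatewise polyactivations. A polyactivation layer applies a Lipschitz function $\sigma:\mathbb R\to\mathbb R^m$ to each coordinate; examples are the absolute value and CReLU.

Call $f=-\gamma\,\mathrm{id}+\phi$ a *certified network* if $\phi$ is such a composition and $\gamma>0$ is at least the product of the $1$-norm Lipschitz constants of its layers. Call $f$ *cooperative* if the off-diagonal entries of $Df$ are nonnegative almost everywhere.

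**Proposition 1.** *Let $f$ be a certified network, a linear WIC field, or a cooperative Lipschitz WIC field. Then $f=\gamma(T-\mathrm{id})$ with $\gamma>0$ and $T$ box-nonexpansive.*

*Proof.* Suppose the $i$th coordinates of a finite set span an interval $J_i$. After an affine layer with matrix $G$, the box size is at most
$$\sum_{j,i}|G_{ji}|\,|J_i|\le\|G\|_1\sum_i|J_i|.$$
After a polyactivation layer, it is at most
$$\sum_i\int_{J_i}\|\sigma'(u)\|\,du\le\operatorname{Lip}(\sigma)\sum_i|J_i|.$$
Composing these bounds proves the claim for networks, with $T=\phi/\gamma$. By Theorem 1, a linear WIC field is a certified network with one affine layer.

For cooperative $f$, increase $\gamma$ in Theorem 1 until $Df+\gamma I$ is entrywise nonnegative almost everywhere. Then $T=\mathrm{id}+f/\gamma$ is still nonexpansive, and it preserves the coordinatewise order. Let $x^-$ and $x^+$ be the coordinatewise minimum and maximum of a finite set $X$. Its image lies between $Tx^-$ and $Tx^+$, so
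$$\operatorname{box}(T(X))\le\|Tx^+-Tx^-\|\le\|x^+-x^-\|=\operatorname{box}(X).\qquad∎$$

Combining this with Theorem 5 gives:

**Corollary 1.** *A field in any of these three classes that has an equilibrium satisfies (1) with $\kappa=Cn$.*

## V. Examples

### A. A ring of compartments

Let $V(n,\gamma,t)$ be the supremum of $\|\dot x(t)\|$ over all fields $\gamma(T-\mathrm{id})$ with $T$ nonexpansive on $\mathbb R^n$, and over all initial states within distance $1$ of an equilibrium.

**Proposition 2.** *For $n\ge4$ and $\gamma,t>0$,*
$$c\min\Big\{\gamma,\sqrt{\frac\gamma t},\frac nt\Big\}\le V(n,\gamma,t)\le C\min\Big\{\gamma,\sqrt{\frac\gamma t},\frac{n\log(n+1)}t\Big\}.$$
*The lower bound is attained by fields that are linear, cooperative and certified. In particular, (1) requires $\kappa\ge cn$ in each of these classes.*

*Proof.* The three upper bounds come from the Lipschitz bound $2\gamma$ on $f$, from the Euler limit of Theorem 2 on the unit ball about the equilibrium, and from Theorem 5.

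For the lower bound, take an integer $2\le m\le n/2$ and a gain $0<g\le\gamma$. Consider the ring
$$\dot x_j=g(x_{j+1}-x_j),\qquad j\in\mathbb Z/2m\mathbb Z,\tag{10}$$
with any remaining coordinates held at zero. The matrix of $f+\gamma\,\mathrm{id}$ is nonnegative and has column sums $\gamma$. With $\omega=e^{i\pi/m}$ and $\lambda=g(\omega-1)$, one solution is $x_j(t)=\operatorname{Re}(e^{\lambda t}\omega^j)$.

Summing a geometric series over a half-circle gives, for every real $\theta$,
$$\frac{2\cos(\pi/2m)}{\sin(\pi/2m)}\le\sum_{j=0}^{2m-1}\Big|\cos\Big(\theta+\frac{j\pi}m\Big)\Big|\le\frac2{\sin(\pi/2m)}.\tag{11}$$
Since $|\lambda|=2g\sin(\pi/2m)$ and $\operatorname{Re}\lambda=-2g\sin^2(\pi/2m)$, it follows that
$$\frac{\|\dot x(t)\|}{\|x(0)\|}\ge g\sin\Big(\frac\pi m\Big)e^{t\operatorname{Re}\lambda}\ge\frac{2g}m\,e^{-\pi^2gt/(2m^2)}.$$
For $g=\min(\gamma,m^2/t)$, this is at least $2e^{-\pi^2/2}\min(\gamma/m,\,m/t)$. Choose the admissible $m$ nearest to $\sqrt{\gamma t}$. The last assertion follows by taking $\gamma t\ge n^2$. ∎

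**Remark 1.** The same ring tests Theorem 4. Take $\gamma=1$, $\alpha=\frac12$ and $g=\min(1,m^2/k)$. Then $|1+\lambda/2|^2=1-g(2-g)\sin^2(\pi/2m)\ge\frac12$, so $|1+\lambda/2|^k\ge e^{-\pi^2/2}$. By (11), the residual at step $k$ can be at least $cR\min(k^{-1/2},n/k)$. For $n\ge4$ and $\alpha=\frac12$, Theorems 2 and 4 match this within a factor $O(\log n)$.

### B. Imitating an oscillator

**Corollary 2** (State lower bound). *Let $f$ be as in Theorem 5, with $R=\|x(0)-x^*\|>0$, and let $\psi:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz in the contraction norm. Let $M,P,a>0$. If $\psi(x(t))$ changes by at least $aR$ between two times in $[MP,(M+1)P]$, then*
$$n\log(n+1)\ge c\,aM.$$
*For the classes of Proposition 1, $n\ge c\,aM$.*

*Proof.* By (1), the trajectory travels at most $P\cdot\kappa R/(MP)$ during this interval. Hence $\kappa\ge aM$. Apply Theorem 5 or Corollary 1. ∎

For an integer $M\ge1$, the ring with $m=M+1$ shows that $2M+2$ states suffice for a fixed $a$. Its output $\psi(x)=x_0+\dots+x_{m-1}$ is a damped sinusoid of period $P=2\pi/\operatorname{Im}\lambda$. The initial amplitude is $1/\sin(\pi/2m)\ge R/2$, by (11). Over $m$ periods, the amplitude is multiplied by $e^{-2\pi m\tan(\pi/2m)}\ge e^{-4\pi}$. The hypothesis of Corollary 2 therefore holds with $a=e^{-4\pi}$.

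In the $2$-norm, the two-state harmonic oscillator is WIC and sustains its amplitude for all time.

## VI. Discussion: what limits the oscillation?

### A. Autonomy

The theorem does not follow from pointwise conditions on the Jacobian along a trajectory. The matrices
$$A_1=\begin{pmatrix}-1&0\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&-1\\0&-1\end{pmatrix}$$
have real eigenvalues and $\mu_1=0$. Apply $\gamma A_1$ and $\gamma A_2$ alternately for one time unit each. As $\gamma\to\infty$, the states at integer times approach the undamped cycle $e_1,e_2,-e_1,-e_2,\dots$. Two time-varying states can therefore sustain any prescribed number of oscillations. Our proof uses autonomy when it compares an orbit with its own time shifts.

### B. The logarithm

General nonexpansive maps can enlarge boxes. Let $p_1,\dots,p_4$ be the points of $\{0,1\}^3\times\{0\}$ with even coordinate sum, and put $T_j(x)=(1-\|x-p_j\|)_+$. The points are at mutual distance $2$, so at most one $T_j$ is nonzero at any $x$, and $T$ is nonexpansive on $\mathbb R^4$. It sends these points, with box size $3$, to the standard basis, with box size $4$. On the cube, this is the contraction that proves monogamy of mutual information in [13].

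This is why the general case needs Lemma 3, whose error terms add up to the harmonic sum in Step 4. We do not know whether the logarithm is necessary. For general fields, the best $\kappa$ lies between $cn$ and $Cn\log(n+1)$.

## VII. Conclusion

Read as a bound on speed, the planar eigenvalue cone extends to all autonomous Lipschitz $1$-norm contractions on $\mathbb R^n$ with an equilibrium. Nonlinearity can improve on a linear ring by at most a logarithmic factor, and a certified network by at most a constant. A model of this kind that must sustain many oscillations at a fixed relative amplitude needs nearly proportionally many states, however many hidden units it has.
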